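# Degraded Readings as Memory: High-Frequency Limits for Sliding-Window Control of Scalar Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a scalar diffusion from $N$ equally spaced readings with Gaussian noise. The controller retains only the last $K$ readings and chooses the noise level of the next one. The control is additive with quadratic cost, the fully observed value function is assumed smooth with bounded second derivative, and precision is free. We ask whether one should ever choose a noise level above the smallest one, $\varepsilon$. With the full history this brings no gain to leading order, and the optimal cost exceeds the fully observed one by $(c+o(1))N^{-1/2}$. With a window, a degraded reading can carry a message to later decisions. We compute what this is worth as $N\to\infty$, over all measurable time-dependent policies.

If the noise levels are scheduled in advance, the rate $N^{-1/2}$ requires a window of order $\sqrt N$. With feedback and two finite levels, order $\log N$ is necessary and sufficient. For an on/off sensor there is a sharp threshold at $K\sim\frac12\log_2N$, above which an entropy formula gives the exact constant. If every level in $[\varepsilon,\infty)$ is allowed, any fixed $K\ge2$ attains the rate, with constant $c\sqrt{K/(K-1)}$.

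## 1. Introduction

A controller that samples a noisy sensor at a high rate often keeps only a sliding window of its readings. The sensor may also be adjustable: it can be switched off or run at lower precision. Bayer, Ben Naamia, von Schwerin and Tempone [1] combine these two features. Their model has a likelihood control $\beta$ that sets the noise level of each reading. Their numerical scheme lets both $\beta$ and the continuous control depend on the last $K$ readings only. A large $\beta$ is attractive there because it is cheap.

Suppose instead that precision is free. *Should a window controller ever degrade its sensor, and how much can it gain?* A degraded reading says less about the state. However, the decision to degrade it is based on readings that are about to be discarded, and that decision leaves a trace in the window. For scalar diffusions sampled at a high rate, we show that this trace changes the order of magnitude of the required window.

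### 1.1. Literature review

Control with discrete, controlled observations is treated by dynamic programming in [2], by a maximum principle in [1], and by Hamiltonian potential optimization in [3]. In linear quadratic Gaussian (LQG) problems with full history, an optimal sensor schedule can be fixed in advance, as shown by Meier, Peschon and Dressler [4].

Kara and Yüksel [5] and Demirci, Kara and Yüksel [6] bound the loss of window policies through filter stability. Kim [7] computes the LQG cost gap of a finite-memory belief approximation, and [8] treats finite approximations of partially observed diffusions. Bounds based on filter stability compare the window with the forgetting time of the filter. In our setting that time is of order $\sqrt N$ readings, far longer than the windows of interest here. Kutay, Eryilmaz and Shroff [9] use Fano's inequality to obtain lower bounds for finite-state controllers in finite models.

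The idea that actions can store information is old. It underlies Witsenhausen's counterexample [10] and policies with external memory [11]. Our closest precedent is Cover's treatment [12] of Robbins' finite-memory bandit problem [13]. There a clock and the last two plays suffice for the optimal long-run reward, because the choice of arm serves as storage.

Inference with finitely many states goes back at least to Hellman and Cover [14]. Braverman, Garg and Woodruff [15] showed that detecting a small coin bias from the minimal number of samples needs polynomially many states. Braverman, Garg and Zamir [16] located the bias at which this need appears. One step of our lower bound is modelled on that phenomenon.

We also use classical ideas from filtering: the Bayesian Cramér–Rao method of Bobrovsky and Zakai [17], linear filters at high signal-to-noise ratio [18], and limited-memory filters [19].

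### 1.2. Our contribution

All results concern a scalar state, additive control with quadratic cost, free readings, and a smooth fully observed problem (Assumption 2.2). The drift may be nonlinear and the state costs nonconvex. We measure the optimal cost above the fully observed value, and divide it by the same quantity for the full history. The limits of this ratio do not depend on the drift or the costs.

First, as a baseline, we show that schedules fixed in advance need $K$ of order $\sqrt N$ for a bounded ratio.

Second, we show that with feedback and all levels in $[\varepsilon,\infty)$, the ratio tends to $\sqrt{K/(K-1)}$. A window of length $K$ therefore costs exactly one reading in $K$.

Third, for finitely many settings that can be read off the window, we identify the limit at $K$ of order $\log N$, except at one critical value. For an on/off sensor it is infinite below $K\sim\frac12\log_2N$, and it decreases from $\sqrt2$ to $1$ above that threshold.

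Fourth, we show that extreme settings are not needed. With any bounded set of at least two levels, the ratio tends to $1$ if $K\gg\log N$ and to infinity if $K\ll\log N$.

### 1.3. Organization of the paper

Section 2 gives the model and the results. Section 3 constructs the policies and discusses the LQG example. Section 4 lists limitations and open questions. The longer proofs are in the appendices.

### 1.4. Notation

Readings are taken at $t_n=n\Delta$ for $1\le n\le N$, where $\Delta=T/(N+1)$. We write $\nu(t)$ for the number of readings taken by time $t$. The centred Gaussian density with standard deviation $v$ is $\phi_v$, and $H$ is Shannon entropy in bits. Limits are taken as $N\to\infty$. The window $K$ may depend on $N$, while the model and the constants $c,C>0$ do not.

## 2. Window-Limited Stochastic Control with a Controlled Sensor

### 2.1. Formulation

Let $\sigma,\varepsilon>0$, and consider
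$$
dX_t=\big(b_t(X_t)+\alpha_t\big)\,dt+\sigma\,dW_t,\qquad Y_n=X_{t_n}+\beta_n\xi_n .
$$
The initial state is Gaussian or deterministic. It is independent of the Brownian motion $W$ and of the standard normal variables $\xi_n$, which are also mutually independent. The *settings* $\beta_n$ lie in a Borel set $\mathcal B\subset[\varepsilon,\infty]$ that contains $\varepsilon$. The setting $\infty$ switches the sensor off, and $Y_n$ is then a blank symbol.

#### 2.1.1. Controls and admissibility

The *plain window* is $Z_n=(Y_{n-K+1},\dots,Y_n)$, with nonpositive indices omitted, as in [1, Section 3.2]. The *stamped window* has entries $(\beta_i,Y_i)$. For $\mathcal B=\{\varepsilon,\infty\}$ the two contain the same information.

**Definition 2.1 (Window policies).** A window policy $u$ is given by Borel maps
$$
\alpha_t=a(t,Z_{\nu(t)}),\qquad \beta_n=\mathsf b_n(Z_{n-1})\in\mathcal B,
$$
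with $\mathbb E\int_0^T\alpha_t^2\,dt<\infty$. It is *scheduled* if every $\beta_n$ is deterministic. The case $K=N$ is the full history.

#### 2.1.2. Objective function

For $R>0$ the cost is
$$
J(u)=\mathbb E\Big[\int_0^T\Big(f_t(X_t)+\frac R2\alpha_t^2\Big)dt+g(X_T)\Big].
$$
There is no observation cost, so nothing in $J$ directly rewards a poor reading.

**Assumption 2.2.** The functions $b,\partial_xb,f$ are continuous on $[0,T]\times\mathbb R$, $\partial_xb$ is bounded, and $f$ grows at most quadratically. The equation
$$
\partial_t\underline U+b\,\partial_x\underline U+\frac{\sigma^2}2\partial_x^2\underline U-\frac{(\partial_x\underline U)^2}{2R}+f=0,\qquad \underline U_T=g,
$$
has a solution in $C^{1,2}([0,T]\times\mathbb R)$ for which $\partial_x^2\underline U$ is bounded and not identically zero.

**Example 2.3 (LQG).** Take $b=Ax$, $f=\frac12Qx^2$ and $g=\frac12Q_Tx^2$, with $Q,Q_T\ge0$ not both zero. Then $\partial_x^2\underline U$ solves the Riccati equation, and Assumption 2.2 holds.

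### 2.2. The fully observed benchmark

Put
$$
\underline\alpha=-\partial_x\underline U/R,\qquad q=\partial_x\underline\alpha,\qquad \underline b=b+\underline\alpha,\qquad \underline V=\mathbb E\,\underline U_0(X_0).
$$
Itô's formula gives
$$
J(u)-\underline V=\frac R2\,\mathbb E\int_0^T\big(\alpha_t-\underline\alpha_t(X_t)\big)^2dt .
$$
Hence $\underline V$ is the fully observed value. Let $\underline X$ be the diffusion with drift $\underline b$, driven by $X_0$ and $W$. Since $\underline X_t$ has full support for $t>0$, the number $\bar q=\int_0^T\mathbb E\,q_t(\underline X_t)^2dt$ is positive.

The natural scales are
$$
h^2=\sigma\varepsilon\sqrt\Delta,\qquad \tau=h^2/\sigma^2,\qquad n_*=\tau/\Delta=\varepsilon^2/h^2\asymp\sqrt N .
$$
To leading order, $h^2$ is the variance of the Kalman filter for a Brownian motion read at level $\varepsilon$. That filter forgets over a time $\tau$, or $n_*$ readings. Define
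$$
e_t=\frac{\underline\alpha_t(X_t)-\alpha_t}{h},\qquad
\rho(u)=\frac{J(u)-\underline V}{\frac R2\bar q\,h^2}=\frac1{\bar q}\int_0^T\mathbb E\,e_t^2\,dt, \tag{1}
$$
and let $\rho_N$ be the infimum of $\rho(u)$ over window policies.

### 2.3. Optimal cost under different sensor structures

**Theorem 2.4 (Full history and scheduled sensors).** *Let Assumption 2.2 hold.*

*(a) For every $\mathcal B$ and $K$, and either kind of window, $\liminf\rho_N\ge1$. If $K=N$, then $\rho_N\to1$.*

*(b) If only scheduled policies are allowed and $K/n_*\to\lambda\in[0,\infty]$, then $\rho_N\to\coth\lambda$.*

Part (b) covers a fixed sensor, $\mathcal B=\{\varepsilon\}$. It is the control counterpart of limited-memory filtering. Our main result shows what feedback in the settings adds.

**Theorem 2.5 (Feedback in the sensor).** *Let Assumption 2.2 hold.*

*(a) Let $\mathcal B=[\varepsilon,\infty)$, with a plain window of fixed length $K$. Then*
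$$
\rho_N\to\sqrt{\frac K{K-1}},
$$
*where the limit is $\infty$ for $K=1$.*

*(b) Let $\mathcal B$ be finite with $|\mathcal B|\ge2$, and let the window be stamped. Suppose that $K/\log_2n_*\to\lambda\in(0,\infty)$ and $\lambda\ne1/\log_2|\mathcal B|$. Then $\rho_N\to\vartheta(\lambda)^{-1/2}$, where*
$$
\vartheta(\lambda)=\max\Big\{\sum_{\beta\in\mathcal B}P(\beta)\frac{\varepsilon^2}{\beta^2}\ :\ P\text{ a law on }\mathcal B,\ H(P)\ge\frac1\lambda\Big\},\qquad\max\emptyset=0 .
$$

*(c) Let $\mathcal B$ be bounded with at least two points, and let the window be plain. Then $\rho_N\to1$ if $K/\log N\to\infty$, and $\rho_N\to\infty$ if $K/\log N\to0$.*

Taking $\mathcal B=\{\varepsilon,\infty\}$ in (b) gives the following.

**Corollary 2.6 (On/off sensor).** *Under Assumption 2.2, let $\mathcal B=\{\varepsilon,\infty\}$ and $K\sim\frac\lambda2\log_2N$. If $0<\lambda<1$, then $\rho_N\to\infty$. If $\lambda>1$, then $\rho_N\to(1-p)^{-1/2}$, where $p\in(0,\frac12)$ solves $H(p,1-p)=1/\lambda$.*

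**Remark 2.7 (The location of the threshold).** Locating the state to accuracy $h$ takes about $h^{-1}\asymp N^{1/4}$ patterns of settings, which accounts for only half of the threshold. One reading moves a good estimate by about $h^2$, and recording such moves takes about $h^{-2}\asymp n_*$ patterns. Steps 7 and 8 of Appendix A show that no policy avoids this second requirement.

**Proposition 2.8 (Lower bounds).** *In each case of Theorems 2.4 and 2.5, $\liminf\rho_N$ is at least the stated value.*

*Proof.* See Appendix A. ∎

The matching upper bounds are Proposition 3.2 below.

## 3. Construction of Asymptotically Optimal Policies

We first describe a filter whose state is one integer, and then store this integer in the settings.

### 3.1. A filter with integer state

Cut the indices into consecutive blocks of length $\ell=O(\log N)$, so that block $k$ ends at time $T_k=k\ell\Delta$.

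A *block policy* may use the whole history. Before block $k$ starts, it fixes the settings of that block and the coefficients of a convex combination $\bar Y_k$ of its readings. We require the conditional noise variance of $\bar Y_k$ to equal $\varepsilon^2/(\vartheta_N\ell)$, where $\vartheta_N$ is deterministic and tends to some $\vartheta>0$. On $[T_k,T_{k+1})$ the policy applies $\alpha_t=\underline\alpha_t(\hat x_k)$, with $\hat x_0=0$.

Put $G=\lceil n_*/(\ell\sqrt\vartheta)\rceil$, $\theta=1/(\sqrt\ell\log N)$ and $z_0=\iota_0=0$. The *rounded filter* is
$$
\iota_k=\operatorname{round}\Big(\frac{\bar Y_k-\hat x_{k-1}}\theta\Big),\qquad
z_k=z_{k-1}+\Big\lceil\frac Gk\Big\rceil\iota_k,\qquad
\hat x_k=\frac{\theta z_k}G . \tag{2}
$$

**Proposition 3.1 (Cost of block policies).** *Let Assumption 2.2 hold.*

*(a) With the filter (2), $\rho(u)\to\vartheta^{-1/2}$. Outside an event of probability $O(N^{-2})$, for all $t,i,k$,*
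$$
|X_t|,|\hat x_k|\le\log N,\quad |X_{t_{i+1}}-X_{t_i}|\le N^{-1/3},\quad |z_k|\le n_*\log^3N,\quad|\iota_k|\le\log^3N. \tag{3}
$$

*(b) Let $\ell=1$, $\beta\equiv\varepsilon$ and $K/n_*\to\lambda\in(0,\infty)$. For $k<K$, let $\hat x_k$ be the mean of $Y_1,\dots,Y_k$. For $k\ge K$, let it be the average of $Y_j$, $k-K<j\le k$, with weights proportional to $\cosh(\lambda-(k-j)/n_*)$. Then $\rho(u)\to\coth\lambda$.*

*Proof.* See Appendix B. ∎

### 3.2. Storing the filter in the settings

**Proposition 3.2 (Upper bounds).** *Whenever Theorem 2.4 or 2.5 states a finite limit, $\limsup\rho_N$ is at most that limit.*

*Proof.* For Theorem 2.4, use Proposition 3.1(b) and monotonicity in $K$.

For Theorem 2.5 we take a block policy with the filter (2), whose settings in block $k+1$ form a codeword determined by $(z_k,\iota_k)$. If this pair violates (3), an arbitrary codeword is used. In each case below we verify the following property: outside an event of probability $O(N^{-2})$, every window $Z_n$ with $k\ell\le n<(k+1)\ell$ can be decoded to give $z_k$ and the codeword of block $k+1$.

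The window policy acts on the decoded values and clips $\hat x_k$ to $[-\log N,\log N]$. With the same noises, it coincides with the block policy outside an event of probability $O(N^{-2})$. Under either policy, $\sup_t(|X_t|+|\alpha_t|)$ has $L^4$ norm $O(\log N)$, by Gronwall's lemma and Step 1 of Appendix B. By Cauchy–Schwarz, the two costs differ by $O(N^{-1}\log^2N)=o(h^2)$.

**Case (a): one blind reading per window.** Let $\ell=K\ge2$. Take the first reading of block $k+1$ at level $N^{8(N+z_k)}$ and the others at level $\varepsilon$. Let $\bar Y_{k+1}$ be the mean of the latter, so that $\vartheta=1-1/K$.

With probability $1-O(N^{-2})$, (3) holds and every $|\xi_i|$ lies in $[N^{-3},N^3]$. For the first reading $Y$ of block $k+1$, the nearest integer to $\log|Y|/(8\log N)$ is then $N+z_k$. If $n>k\ell$, this reading is in $Z_n$. If $n=k\ell$, the window is block $k$, which gives $z_{k-1}$ and $\bar Y_k$, and hence $z_k$.

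**Case (b): one residue per block.** Here $\lambda\log_2|\mathcal B|>1$. Mix a maximiser in the definition of $\vartheta(\lambda)$ with a small multiple of the uniform law. This gives a law $P$ with $\lambda H(P)>1$, for which $\vartheta=\sum P(\beta)\varepsilon^2/\beta^2$ is arbitrarily close to $\vartheta(\lambda)$.

Choose an integer $D$ with $\lambda H(P)>1+1/D$, and put $\ell=\lfloor K/(D+1)\rfloor$. The codewords are the words in $\mathcal B^\ell$ with a fixed empirical law $P_N\to P$. By the method of types [20, Chapter 11], their number is
$$
2^{\ell(H(P)+o(1))}\ge n_*^{1/D+c}.
$$
Weighting the readings in proportion to $\beta_i^{-2}$ gives $\vartheta_N\to\vartheta$.

Put $Q_0=\lceil(3n_*\log^3N)^{1/D}\rceil$. Bertrand's postulate gives distinct primes $\mathfrak p_0,\dots,\mathfrak p_{D-1}$ in $(Q_0,2^DQ_0]$. Block $k+1$ encodes
$$
\big(z_k\bmod\mathfrak p_{k\bmod D},\ \iota_k\big).
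$$
Under (3) this pair has $n_*^{1/D+o(1)}$ possible values, so there are enough codewords.

For $k<D$ the window contains the whole history. For $k\ge D$ it contains blocks $k-D+1,\dots,k$. Their stamps give $\iota_j$ and a residue of $z_j$ for $k-D\le j<k$. The $\iota_j$ determine the differences $z_{k-1}-z_j$, so $z_{k-1}$ is known modulo all $D$ primes. By (3) and the Chinese remainder theorem, it is known exactly. The readings of block $k$ then give $\iota_k$ and $z_k$.

**Case (c): an error-correcting code.** Fix $\varepsilon'\in\mathcal B$ with $\varepsilon'>\varepsilon$, and fix $p\in(0,\frac12)$. A block consists of $\ell'=\lceil C_0\log N\rceil$ pairs of consecutive readings. Greedy Gilbert–Varshamov selection gives $e^{c\ell'}$ subsets of $\{1,\dots,\ell'\}$ of size $\lfloor p\ell'\rfloor$, such that $|S\setminus S'|\ge c\ell'$ for distinct $S,S'$. Here $c$ depends only on $p$.

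For large $C_0$ we can assign one subset to each of the at most $N$ values of $z_k$ allowed by (3). In block $k+1$, the pairs in that subset are read at level $\varepsilon'$ and the others at level $\varepsilon$.

The decoder picks the assigned subset that maximises the sum of the absolute differences within its pairs. Let $g_j$ be the absolute difference of the two variables $\xi$ in pair $j$. Under (3), the decoder can prefer $S'$ to the true subset $S$ only if
$$
\varepsilon'\sum_{j\in S\setminus S'}g_j-\varepsilon\sum_{j\in S'\setminus S}g_j\le\ell'N^{-1/3}.
$$
The two sums have equally many terms, and the $g_j$ are i.i.d., sub-Gaussian and independent of $S$. This event therefore has probability at most $e^{-c'\ell'}$, with $c'$ independent of $C_0$. For large $C_0$, a union bound over subsets and blocks gives $O(N^{-2})$.

If $K\ge4\ell'$, the window contains block $k$. Decoding it gives $z_{k-1}$ and the positions read at level $\varepsilon$. Let $\bar Y_k$ be the mean of the readings at those positions. Then $z_k$ is known and $\vartheta=1-p$. Finally, let $p\downarrow0$. ∎

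Propositions 2.8 and 3.2 prove both theorems.

### 3.3. Example: LQG with a short window

The scalar experiments of [1] have $\sigma=0.5$, $\varepsilon=0.1$ and $T=1$, so $n_*=0.2\sqrt{N+1}$. The largest value in their Table 1 is $N=30$, where $n_*\approx1.1$. This is consistent with the good performance of $K=1$ reported there.

As $N$ grows, the sensor structures separate as follows.

| Sensor | Window $K$ | $\lim\rho_N$ |
|---|---|---|
| scheduled | $o(\sqrt N)$ | $\infty$ |
| scheduled | $\sim n_*$ | $\coth1\approx1.313$ |
| on/off feedback | $\sim0.49\log_2N$ | $\infty$ |
| on/off feedback | $\sim\log_2N$ | $\approx1.060$ |
| feedback in $[\varepsilon,\infty)$ | $2$ | $\sqrt2$ |

Feedback in the settings has no value in LQG with full history [4]. With a short window, it changes the order of the cost gap.

## 4. Conclusion

**Summary of contributions.** For smooth scalar problems with frequent, free readings, a window controller can gain by degrading its sensor. For an unbounded noise level and for finitely many stamped settings, the limits are exact. Each is the inverse square root of the largest mean relative precision that still leaves room for about $n_*$ distinguishable patterns of settings.

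**Limitations.** The results are asymptotic, and the policies use a clock. The construction for Theorem 2.5(a) needs extremely large noise levels, so that result describes a limit of the model and not a practical design. We do not treat the critical value of $\lambda$ in Theorem 2.5(b). In Theorem 2.5(c) we determine only the order of the transition.

**Future directions.** The true rates for $K=1$ and below the on/off threshold remain open here. So do vector states and priced readings.

## Appendix A. Proof of Proposition 2.8

Take policies whose normalised costs converge along a subsequence to some $\rho_\infty<\infty$. We work along this subsequence and bound $\rho_\infty$ from below. Where the claimed limit is infinite, the bound yields a contradiction.

**Step 1: removing the control from the state.** Let $\mathbb P$ be the law of $(X,\xi)$ and $\mathbb P^0$ the law of $(\underline X,\xi)$. The settings, the readings, $\alpha$ and $e$ are measurable functions of $(X,\xi)$. We use the same functions under both laws.

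Under $\mathbb P$, the state solves the equation of $\underline X$ driven by $W_t-(h/\sigma)\int_0^te_r\,dr$. Adding an adapted drift $v$ to a Brownian motion gives a law whose relative entropy with respect to Wiener measure is at most $\frac12\mathbb E\int v^2$ [21]. Apply this conditionally on $(X_0,\xi)$, and use (1) and Pinsker's inequality:
$$
\|\mathbb P-\mathbb P^0\|_{\rm TV}=O(h). \tag{4}
$$
From now on we work under $\mathbb P^0$, where $X$ has drift $\underline b$ and is independent of $\xi$.

Put $\mathcal H_i=\sigma(X,\xi_1,\dots,\xi_i)$, where $X$ denotes the whole path. An array is *predictable* if its $i$th entry is $\mathcal H_{i-1}$-measurable. The array $\chi_i=\varepsilon/\beta_i\in[0,1]$ is predictable.

**Step 2: an information inequality.** We use Bismut's integration by parts formula [22], obtained by differentiating Girsanov's density. Let $w$ be deterministic and Lipschitz on $[s,t]$, with $w_s=0$. Let $\Phi$ be a $C_b^1$ function of finitely many values of $X$ in $[s,t]$. Conditionally on $X_{[0,s]}$,
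$$
\mathbb E^0[D_w\Phi]=\mathbb E^0[\Phi\,\Gamma],\qquad
\Gamma=\frac1\sigma\int_s^t\big(\dot w_r-\partial_x\underline b_r(X_r)w_r\big)dW_r , \tag{5}
$$
where $D_w$ is the derivative in the direction $w$.

Fix a Lipschitz function $\psi$ on $[0,\infty)$ with $\psi(0)=1$ and support in $[0,L]$. Fix $m\ge1$, and put $\varphi(x)=m\tanh(x/m)$. For $t>L\tau$ define $s=t-L\tau$ and
$$
\psi_i=\psi\Big(\frac{t-t_i}\tau\Big)\mathbf 1_{t_i\le t},\qquad
F_t=q_t(X_s)\varphi(e_t),\qquad
S_t(\chi)=\frac1{\sqrt{n_*}}\sum_i\psi_i\chi_i\xi_i .
$$
Time integrals involving these quantities run over $(L\tau,T)$.

Apply (5) with $w_r=h\psi((t-r)/\tau)$ to
$$
\Phi=\mathbb E^0[\varphi(e_t)\mid X]=\int\varphi\Big(\frac{\underline\alpha_t(X_t)-\alpha_t(y)}h\Big)\prod_{i\le\nu(t)}\phi_{\beta_i(y)}(y_i-X_{t_i})\,dy .
$$
A blank contributes a unit mass in place of its Gaussian factor. For fixed readings $y$, neither $\alpha_t(y)$ nor $\beta_i(y)$ depends on $X$. Since $\beta_i\ge\varepsilon$, the function $\Phi$ is $C_b^1$, and
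$$
D_w\Phi=\mathbb E^0\big[q_t(X_t)\varphi'(e_t)+\varphi(e_t)S_t(\chi)\,\big|\,X\big].
$$
Multiplying (5) by $q_t(X_s)$ gives
$$
\mathbb E^0\big[q_t(X_s)q_t(X_t)\varphi'(e_t)\big]=\mathbb E^0\big[F_t\big(\Gamma-S_t(\chi)\big)\big]. \tag{6}
$$

Suppose that a predictable array $\chi'$, which may depend on $t$, satisfies
$$
\int\mathbb E^0[F_tS_t(\chi-\chi')]\,dt\to0\ \text{ for each }m,\qquad
\frac1{n_*}\sum_i\psi_i^2\chi_i'^2\le I+o(1)\ \text{ uniformly}. \tag{7}
$$
Given $X$, the variable $\Gamma$ is known and $S_t(\chi')$ is centred. Since $h^2=\sigma^2\tau$,
$$
\mathbb E^0\big[(\Gamma-S_t(\chi'))^2\,\big|\,X_{[0,s]}\big]\le\int\psi'^2+I+o(1).
$$
By (4) and $|\varphi(x)|\le|x|$, we have $\int\mathbb E^0\varphi(e_t)^2dt\le\bar q\rho_\infty+o(1)$. Also $1-\varphi'=\varphi^2/m^2$. Integrating (6) and applying Cauchy–Schwarz therefore gives, in the limit,
$$
\bar q-\frac C{m^2}\le\bar q\,\sqrt{\rho_\infty}\,\Big(\int\psi'^2+I\Big)^{1/2},
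$$
with $C$ independent of $m$. Letting $m\to\infty$,
$$
\rho_\infty\ge\Big(\int\psi'^2+I\Big)^{-1}. \tag{8}
$$

**Step 3: the bounds of Theorem 2.4.** Take $\chi'=\chi$ and $I=\int\psi^2$, and let $\psi$ approximate $e^{-x}$. Then (8) gives $\rho_\infty\ge1$.

For a scheduled policy, the $\xi_i$ with $i\le\nu(t)-K$ are independent of $F_t$. We may set $\chi_i'=0$ for these indices, so that $I=\int_0^\lambda\psi^2$ when $\lambda<\infty$. Take $\psi(x)=\cosh(\lambda-x)/\cosh\lambda$ on $[0,\lambda]$, continued linearly to zero at $L$. As $L\to\infty$, the bracket in (8) tends to $\tanh\lambda$. Hence $\rho_\infty\ge\coth\lambda$.

**Step 4: reduction to rich windows.** In the remaining cases $K=O(\log N)$. Fix a number $\vartheta$ with

- $\vartheta>1-1/K$ in case (a) of Theorem 2.5;
- $\vartheta>\vartheta(\lambda)$ in case (b);
- $\vartheta>0$ in case (c), where now $K=o(\log N)$.

It suffices to prove $\rho_\infty\ge\vartheta^{-1/2}$. Call the window at $i$ *rich* on the predictable event
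$$
\Omega_i=\Big\{\sum_{i-K<l\le i}\chi_l^2>\vartheta K\Big\},
$$
and put $\chi_i'=\chi_i\mathbf 1_{\Omega_i^c}$.

On any run of $n$ consecutive indices, $\sum\chi_i'^2\le\vartheta(n+K)$. To see this, take the last index of the run whose window is not rich, remove that window, and repeat. The removed windows are disjoint, and each contributes at most $\vartheta K$. Cutting the indices into runs of length $\lceil\sqrt{n_*}\rceil$ now gives the second condition in (7), with $I=\vartheta\int\psi^2$.

Call predictable events $\Lambda_i$ *wasted* if, for all $\psi$ and $m$,
$$
\int\mathbb E^0\big[F_tS_t(\chi\mathbf 1_\Lambda)\big]dt\to0 .
$$
If the $\Omega_i$ are wasted, then (8), with $\psi$ approximating $e^{-\sqrt\vartheta x}$, gives $\rho_\infty\ge\vartheta^{-1/2}$. It remains to show that they are.

**Step 5: a fixed pattern rarely locates the state.** Fix $\delta\in(0,\frac14)$, and put $\bar h=N^\delta h$. Choose $s_i\in[t_i,t_{i+1})$ at which $\mathbb E\,e_t^2$, computed under $\mathbb P$, is at most its average over that interval. Let
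$$
A_i=\big\{|a(s_i,Z_i)-\underline\alpha_{s_i}(X_{s_i})|\le\bar h\big\}.
$$
By Chebyshev's inequality and (4), $\Delta\sum_i\mathbb P^0(A_i^c)\to0$.

For $\eta\in(0,1)$, let $E_i$ be empty if $t_i<\eta$. Otherwise let
$$
E_i=\Big\{|X_{s_i}|\le\eta^{-1},\ \ |q_{s_i}(X_{s_i})|\ge\eta,\ \ \max_{i-K<l\le i}|X_{t_l}-X_{s_i}|\le N^{-1/3}\Big\}.
$$
For a deterministic pattern $v=(v_l)_{i-K<l\le i}$ of levels $v_l\ge\varepsilon$, let $A_i^v$ be the event $A_i$ evaluated on the window that the settings $v$ would produce. We claim that
$$
\mathbb P^0(A_i^v\cap E_i)\le C_\eta\sqrt K\,\bar h . \tag{9}
$$

We use three facts. First, $X_t$ has a density bounded by $C_\eta$ for $t\ge\eta$. Indeed, (5) with $s=0$ and $w_r=r/t$ gives $|\mathbb E^0\Phi'(X_t)|\le C_\eta\|\Phi\|_\infty$.

Second, uniformly in $t$ and $a_0\in\mathbb R$, the set
$$
\{x:\ |x|\le\eta^{-1},\ |q_t(x)|\ge\eta,\ |\underline\alpha_t(x)-a_0|\le\bar h\}
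$$
has Lebesgue measure at most $C_\eta\bar h$. To see this, split $[-\eta^{-1},\eta^{-1}]$ into finitely many intervals on which every $q_t$ varies by at most $\eta/2$. On an interval that meets the set, $\underline\alpha_t$ is monotone with slope at least $\eta/2$ in absolute value.

Third, put $\tilde v_l=v_l\sqrt{1+1/K}$. Completing the square gives
$$
\phi_{v_l}(y-x')\le\sqrt{1+1/K}\;e^{K(x-x')^2/(2\varepsilon^2)}\,\phi_{\tilde v_l}(y-x).
$$
So on $E_i$, for large $N$, the density of the nonblank readings given $X$ is at most $2\pi_{X_{s_i}}(y)$, where $\pi_x(y)=\prod_l\phi_{\tilde v_l}(y_l-x)$.

Integrating first in $x$, we bound the probability in (9) by $C_\eta\bar h$ times
$$
\int\sup_{|x|\le1/\eta}\pi_x(y)\,dy\le1+\int_{-1/\eta}^{1/\eta}\!\int|\partial_x\pi_x(y)|\,dy\,dx\le1+\frac{2\sqrt K}{\eta\varepsilon}.
$$
This proves (9).

We will combine it with the following criterion: *predictable events $\Lambda_i$ are wasted if*
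$$
\max_i\mathbb P^0(\Lambda_i\cap A_i\cap E_i)\to0\quad\text{for every }\eta. \tag{10}
$$
By Cauchy–Schwarz and orthogonality of martingale increments,
$$
\Big|\int\mathbb E^0[F_tS_t(\chi\mathbf 1_\Lambda)]dt\Big|^2
\le Tm^2\int\mathbb E^0\Big[\frac{q_t(X_s)^2}{n_*}\sum_i\psi_i^2\mathbf 1_{\Lambda_i}\Big]dt .
$$
Since $q$ is bounded and continuous, replacing $q_t(X_s)$ by $q_{s_i}(X_{s_i})$ costs $o(1)$. Also $n_*^{-1}\int\psi_i^2dt\le C\Delta$. The right side is thus at most
$$
C\Delta\sum_i\mathbb E^0\big[q_{s_i}(X_{s_i})^2\mathbf 1_{\Lambda_i}\big]+o(1).
$$
Under (10), its upper limit is at most $C\eta+C\,\mathbb P^0(\sup_t|X_t|>1/\eta)$. Letting $\eta\downarrow0$ proves the criterion.

**Step 6: plain windows.** In cases (a) and (c), every setting in a rich window is at most a constant $M$. In case (a) this holds because each $\chi_l^2$ exceeds $\vartheta K-(K-1)>0$.

For $\varepsilon\le\beta\le M$ we have $\phi_\beta\le(M/\varepsilon)\phi_M$. Condition on $\mathcal H_{i-K}$, and apply this bound to each of the $K$ successive readings. With $v=(M,\dots,M)$, (9) gives
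$$
\mathbb P^0(\Omega_i\cap A_i\cap E_i)\le(M/\varepsilon)^K\,\mathbb P^0(A_i^v\cap E_i)\le N^{\delta-1/4+o(1)} .
$$
So (10) holds for $\Omega_i$, which settles cases (a) and (c).

**Step 7: stamped windows with an unlikely pattern.** In case (b), let $\Pi_i=(\beta_l)_{i-K<l\le i}$, and let $\mathcal S$ be the set of rich patterns. The laws $P$ with $\sum P(\beta)\varepsilon^2/\beta^2\ge\vartheta$ form a compact set on which $H<1/\lambda$. By the method of types, we can choose $\delta$ so small that $|\mathcal S|\le N^{1/2-3\delta}$ for large $N$.

For a residue $j$ modulo $K$ and an index $i\equiv j$, define
$$
\mathcal G_j=\sigma\big(X,\ \xi_l:l\not\equiv j\big),\qquad p_i(v)=\mathbb P^0(\Pi_i=v\mid\mathcal G_j).
$$
The pattern $\Pi_i$ is a function of $X,\xi_1,\dots,\xi_{i-1}$. Hence $p_i(v)$ is predictable, and conditioning additionally on $\xi_i$ does not change it. Split $\Omega_i$ into
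$$
\Lambda_i=\Omega_i\cap\{p_i(\Pi_i)\le\bar h\},\qquad\Xi_i=\Omega_i\cap\{p_i(\Pi_i)>\bar h\}.
$$
The event $A_i^v\cap E_i$ is measurable with respect to $\mathcal G_j\vee\sigma(\xi_i)$. Therefore, by (9),
$$
\mathbb P^0(\Lambda_i\cap A_i\cap E_i)
=\sum_{v\in\mathcal S}\mathbb E^0\big[p_i(v)\mathbf 1_{p_i(v)\le\bar h}\mathbf 1_{A_i^v\cap E_i}\big]
\le C_\eta|\mathcal S|\sqrt K\,\bar h^2\to0 .
$$
By (10), the $\Lambda_i$ are wasted.

**Step 8: stamped windows with a likely pattern.** Fix $t$ and $j$, and condition on $\mathcal G_j$. Only the $\xi_i$ with $i\equiv j$ remain random. Below, $i$ runs over those indices with $i\le\nu(t)$.

The window $Z_i$ is now a function of $(\Pi_i,\xi_i)$, because its other $K-1$ noises are frozen. Moreover, $F_t$ is a function of $X$, $Z_i$ and the later noises. The bounded martingale $F^{(i)}=\mathbb E^0[F_t\mid\mathcal G_j\vee\mathcal H_i]$ therefore satisfies
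$$
F^{(i)}=\Psi_i(\Pi_i,\xi_i),\qquad F^{(i-K)}=\bar\Psi_i(\Pi_i),
$$
where $|\Psi_i|\le C$ and $\bar\Psi_i(v)=\mathbb E\,\Psi_i(v,\zeta)$ for a standard normal $\zeta$. Put
$$
d_i(v)=\mathbb E\,\big|\Psi_i(v,\zeta)-\bar\Psi_i(v)\big| .
$$

Take a conditionally independent copy of the system, marked by a tilde. Then $|F^{(i)}-\tilde F^{(i)}|$ is a bounded submartingale. On the predictable event $\Pi_i=\tilde\Pi_i=v$ its previous value is zero, and by Jensen's inequality its expected increment is at least $d_i(v)$. Summing expected increments gives
$$
\sum_i\sum_vp_i(v)^2d_i(v)\le C. \tag{11}
$$

Truncating $\zeta$ at $\log N$ gives $|\mathbb E[\Psi_i(v,\zeta)\zeta]|\le d_i(v)\log N+CN^{-2}$. Given $\mathcal G_j$, the factor $\chi_i\mathbf 1_{\Xi_i}$ is a function of $\Pi_i$. Conditioning the $i$th term below on $\mathcal G_j\vee\mathcal H_i$ and using (11), we obtain
$$
\Big|\mathbb E^0\Big[F_t\sum_{i\equiv j}\psi_i\chi_i\mathbf 1_{\Xi_i}\xi_i\,\Big|\,\mathcal G_j\Big]\Big|
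\le C\sum_i\sum_{v:\,p_i(v)>\bar h}p_i(v)\big(d_i(v)\log N+N^{-2}\big)
\le\frac{C\log N}{\bar h}.
$$
Sum over the $K$ residues and divide by $\sqrt{n_*}=\varepsilon/h$. Uniformly in $t$,
$$
\big|\mathbb E^0[F_tS_t(\chi\mathbf 1_\Xi)]\big|\le CKN^{-\delta}\log N\to0 .
$$
Thus the $\Xi_i$ are wasted, and hence so are the $\Omega_i$. This settles case (b). ∎

## Appendix B. Proof of Proposition 3.1

**Step 1: weights and a priori bounds.** In both parts,
$$
\hat x_k=\sum_{j=1}^k\omega_{kj}(\bar Y_j+r_j),\qquad k\ge1,
$$
where the weights are deterministic, nonnegative and sum to one. They satisfy
$$
\omega_{kj}\le C\Big(\frac1k+\frac1G\Big)e^{-(k-j)/G},\qquad G\ell\asymp n_*. \tag{12}
$$
In part (b) this holds with $G=K$ and $r_j=0$.

In part (a), $r_j=\theta\iota_j-(\bar Y_j-\hat x_{j-1})$ is the rounding error, so $|r_j|\le\theta/2$. The weights are $\omega_{kj}=\gamma_j\prod_{j<i\le k}(1-\gamma_i)$, with $\gamma_i=\lceil G/i\rceil/G$. They sum to one because $\gamma_1=1$. The bound (12) follows from $1/i\le\gamma_i\le2/i$ for $i\le G$ and $\gamma_i=1/G$ for $i\ge G$.

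Let $\mathcal F_k=\sigma(X_0,W,\xi_i:i\le k\ell)$, and write
$$
\bar Y_k=\bar X_k+\frac{\varepsilon\zeta_k}{\sqrt{\vartheta_N\ell}} .
$$
Here $\bar X_k$ is an $\mathcal F_{k-1}$-measurable average of the state over block $k$. The variable $\zeta_k$ is standard normal and independent of $\mathcal F_{k-1}$. So the $\zeta_k$ are i.i.d. and independent of $(X_0,W)$.

Put $\Upsilon=1+|X_0|+\sup_t|W_t|+\max_k|\zeta_k|$. Then $|\hat x_k|\le\sup_{t\le T_k}|X_t|+C\Upsilon$. Gronwall's lemma bounds $|X_t|$, $|\alpha_t|$, $|\hat x_k|$ and $|\bar Y_k|$ by $C\Upsilon$. Gaussian tail bounds give $\|\Upsilon\|_4=O(\sqrt{\log N})$, and they also give (3).

**Step 2: decomposition of the error.** For $k\ge1$ and $t\in[T_k,T_{k+1})$, write
$$
\hat x_k-X_t=\mathcal N_k+\sum_j\omega_{kj}r_j+\mathcal R_t,\qquad
\mathcal N_k=\sum_j\omega_{kj}\Big(\frac{\varepsilon\zeta_j}{\sqrt{\vartheta_N\ell}}-\sigma(W_{T_k}-W_{T_j})\Big).
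$$
The remainder $\mathcal R_t$ has two parts. The drift contributes at most $C\Upsilon G\ell\Delta$, by (12). The oscillation of $W$ within blocks contributes $O(\sqrt{\ell\Delta})$ in $L^4$. Thus $\|\mathcal R_t\|_4=o(h)$, uniformly in $t$.

The variable $\mathcal N_k$ is centred Gaussian, and
$$
\operatorname{Var}\mathcal N_k=\frac{\varepsilon^2}{\vartheta_N\ell}\sum_j\omega_{kj}^2+\sigma^2\ell\Delta\sum_{j<k}\Big(\sum_{i\le j}\omega_{ki}\Big)^2\le C\Big(h^2+\frac1{k\ell}\Big). \tag{13}
$$

In part (a), the reading noise acts as a dither for the rounding [23]. Given $\mathcal F_{j-1}$, the number rounded in (2) is Gaussian with standard deviation at least $\varepsilon\log N$. The Fourier series of the sawtooth function gives, for large $N$,
$$
\big|\mathbb E[r_j\mid\mathcal F_{j-1}]\big|\le\theta\sum_{n\ge1}\frac{e^{-2\pi^2n^2\varepsilon^2\log^2N}}{\pi n}\le\frac1N .
$$
Azuma's inequality and (12) then yield
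$$
\Big\|\sum_j\omega_{kj}r_j\Big\|_4^2\le\frac C{\log^2N}\Big(h^2+\frac1{k\ell}\Big). \tag{14}
$$

**Step 3: the limiting variance.** Fix $t>0$, and let $k$ satisfy $t\in[T_k,T_{k+1})$. Then $k/G\to\infty$. In part (a), the weights equal $G^{-1}(1-1/G)^{k-j}$ for $j\ge G$, and the earlier ones are exponentially small. So (13) gives
$$
\operatorname{Var}\mathcal N_k\sim\frac{\varepsilon^2}{2\vartheta\ell G}+\frac{\sigma^2\ell\Delta G}2\sim\frac{h^2}{\sqrt\vartheta}.
$$
In part (b), Riemann sums give
$$
\frac{\operatorname{Var}\mathcal N_k}{h^2}\to\int_0^\lambda\frac{\cosh^2x+\sinh^2x}{\sinh^2\lambda}\,dx=\coth\lambda .
$$
In either part, denote the limit of $h^{-2}\operatorname{Var}\mathcal N_k$ by $v_\infty$.

**Step 4: the limiting cost.** Since $\underline\alpha_t$ is Lipschitz, Steps 1 and 2 give, for each $\eta\in(0,T)$,
$$
\int_0^\eta\mathbb E\,e_t^2dt\le C\eta+o(1),\qquad\sup_{t\ge\eta}\|e_t\|_4=O(1). \tag{15}
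$$
In particular, $\mathbb E\int(\alpha_t-\underline\alpha_t(X_t))^2dt\to0$. By Gronwall's lemma, $X\to\underline X$ uniformly in probability. For fixed $t>0$, the mean value theorem and (13)–(14) give
$$
\big\|e_t+q_t(\underline X_t)\,\mathcal N_k/h\big\|_2\to0 .
$$

For fixed $t'<t$, (12) shows that $\mathcal N_k/h$ is independent of $\underline X_{t'}$ up to a term that vanishes in $L^4$. Replace $q_t(\underline X_t)$ by $q_t(\underline X_{t'})$, let $N\to\infty$, and then let $t'\uparrow t$. This gives
$$
\mathbb E\,e_t^2\to v_\infty\,\mathbb E\,q_t(\underline X_t)^2 .
$$
By (1), (15) and dominated convergence, $\rho(u)\to v_\infty$. ∎
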